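\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\vt}{\vartheta}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The price of simultaneity for confidence bands in location-scale families under progressive type-II censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a location-scale family with a density and a finite mean, the equal-tailed conditional confidence intervals of level $1-p/2$ for the quantiles are shown to yield a confidence band of level $1-p$ for the distribution function with at most $4/3$ times their area. A matching lower bound is proved for $p\le2/9$ and every progressive type-II censoring scheme with at least three observed failures. However the band is constructed, no smaller factor is valid for all families, and no finite factor is valid for all families if the pointwise level is below $1-p/2$. The examples come from a universality theorem: under such a scheme, every distribution on the plane is, approximately and up to translation and dilation, the typical fiducial distribution of a location-scale family generated by a finite normal mixture. As a by-product, no adjustment of the level alone makes the conditional intervals simultaneously valid in all families.

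\textbf{Keywords:} conditional inference; confidence band; fiducial distribution; finite sample inference; location-scale family; minimax lower bound
\end{abstract}

\section{Introduction}

In a progressively type-II censored life test, $n$ components are started together and $m$ failures are observed. Directly after the $j$-th failure, $R_j$ randomly chosen survivors are withdrawn. Since $m$ is often small, it is common to assume a location-scale family for the lifetimes or their logarithms. Exact confidence intervals for each single quantile are then obtained by conditioning on an ancillary statistic; see \cite{Pit} for the principle and \cite{VB} for progressive censoring.

A statement about the whole cumulative distribution function (cdf) requires a confidence band. Bands for location-scale families are constructed in \cite{CI,JM}, for example. Area minimization is studied for the normal distribution in \cite{FMN}, and average width optimality is studied for regression in \cite{Nai}. Bedbur and Mies \cite{BM} derive several exact bands for the two-parameter exponential distribution under progressive censoring and compare their areas. They motivate the bands by the multiple-testing problem, and they point out that their methods carry over to other location-scale families.

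This raises the question of how small such bands can be made in general. A natural yardstick is the area swept out by the pointwise intervals. How much of the level and how much area must be given up in order to cover all quantiles at once? The constructions just cited give no answer that holds for all location-scale families, and we are not aware of an earlier bound of this kind in either direction.

The present work gives a sharp answer for families with a density and a finite mean. It always suffices to halve the error probability and to enlarge the area by one third. For $m\ge3$ and band levels of at least $7/9$, neither amount can be reduced, even by randomized or non-equivariant bands. The upper bound rests on an inequality for planar convex bodies. The lower bound rests on a construction of families whose fiducial distribution has a prescribed shape.

The paper is organized as follows. Section~\ref{s:model} introduces the model. Bands based on two intervals are treated in Section~\ref{ss:two}, the construction in Section~\ref{ss:univ}, and the lower bounds in Section~\ref{ss:lower}. Section~\ref{s:data} contains a data example, Section~\ref{s:ext} discusses extensions, and Section~\ref{s:concl} concludes. The proofs are collected in the appendix.

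\section{Progressively censored location-scale samples}\label{s:model}

Let $F$ be a known cdf with density $f$ and finite mean; this is assumed throughout. For $\vt=(\mu,\sigma)\in\Theta=\R\times(0,\infty)$, put $F_\vt(x)=F((x-\mu)/\sigma)$. Let $2\le m\le n$ and $R_1+\dots+R_m=n-m$. Under $P_\vt$, the sample $\bX=(X_1,\dots,X_m)$ has a density proportional to
\[
L(\vt,\bx)=\sigma^{-m}\prod_{i=1}^m f\Big(\frac{x_i-\mu}{\sigma}\Big)\Big[1-F\Big(\frac{x_i-\mu}{\sigma}\Big)\Big]^{R_i},\qquad x_1<\dots<x_m .
\]
We write $v_q=(1,q)$, so that $\langle\vt,v_q\rangle=\mu+\sigma q$ is an $F(q)$-quantile of $F_\vt$.

As in \cite{BM}, a \emph{band} is a data-dependent set $B\subseteq\R^2$ whose vertical sections are intervals. It \emph{covers} $\vt$ if it contains the graph of $F_\vt$. It has level $1-p$ if $P_\vt(B\text{ covers }\vt)\ge1-p$ for all $\vt$. Its area is denoted by $A(B)$. Bands may be randomized. Areas, interval limits and coverage events are assumed to be jointly measurable in their arguments.

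For $S\subseteq\R^2$, let
\[
a_F(S)=\int\Big(\sup_{\vt\in S}\langle\vt,v_q\rangle-\inf_{\vt\in S}\langle\vt,v_q\rangle\Big)\,dF(q),\qquad a_F(\emptyset)=0 .
\]
For $S\subseteq\Theta$, let $B_S$ be the band with boundaries $\inf_SF_\vt$ and $\sup_SF_\vt$. Integration over horizontal sections gives
\begin{equation}\label{eq:area}
A(B_S)=a_F(S),\qquad\text{and}\qquad A(B)\ge a_F(S)\ \text{ if $B$ covers all $\vt\in S$.}
\end{equation}

A system $I=(I(q))_{q\in\R}$ of data-dependent closed intervals has \emph{pointwise level} $1-\alpha$ if $P_\vt(\mu+\sigma q\in I(q))\ge1-\alpha$ for all $\vt$ and $q$. When $I(q)$ is drawn at height $F(q)$, the intervals sweep out the area
\[
A(I)=\int|I(q)|\,dF(q).
\]

We regard $\Theta$ as the group of maps $x\mapsto\mu+\sigma x$, so that $\vt\vt'=(\mu,0)+\sigma\vt'$. The \emph{fiducial distribution} is the probability measure
\[
\Pi_{\bx}(d\vt)\ \propto\ L(\vt,\bx)\,\sigma^{-1}d\mu\,d\sigma .
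\]
It is defined on an invariant set of probability one, and $\Pi_{\vt\bx}$ is the image of $\Pi_{\bx}$ under $t\mapsto\vt t$. Moreover, if $T\sim\Pi_{\bx}$, then $T^{-1}\bx$ has the conditional $P_{(0,1)}$-distribution of the sample given the configuration $((x_i-x_1)/(x_m-x_1))_i$. This is the change of variables behind conditional inference \cite{Pit,VB}. Hence, for $\varphi\ge0$ with $\varphi(t\vt,t\bx)=\varphi(\vt,\bx)$ for all $t\in\Theta$,
\begin{equation}\label{eq:fid}
E_\vt\,\varphi(\vt,\bX)=E_\vt\int\varphi(t,\bX)\,\Pi_{\bX}(dt).
\end{equation}

The \emph{conditional interval} $I^\alpha(q)$ has as its limits the quantiles of orders $\alpha/2$ and $1-\alpha/2$ of $\mu+\sigma q$ under $\Pi_{\bX}$. By \eqref{eq:fid}, $I^\alpha$ has exact pointwise level $1-\alpha$. Since $\Pi_{\bx}$ is tight and absolutely continuous, $|I^\alpha(q)|/\|v_q\|$ is bounded away from $0$ and $\infty$ for each $\bx$. In particular, $0<A(I^\alpha)<\infty$.

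\section{Confidence bands and pointwise intervals}

\subsection{Bands Based on Two Intervals}\label{ss:two}

For $q\ne q'$, consider the region
\[
C(q,q')=\{\vt\in\Theta:\ \mu+\sigma q\in I(q),\ \mu+\sigma q'\in I(q')\}
\]
and the band $B(q,q')=B_{C(q,q')}$. This is the analogue of the three-segment bands for a regression line \cite{BG}. If $I$ has pointwise level $1-\alpha$, then $B(q,q')$ has level $1-2\alpha$. Linear interpolation of $t\mapsto\mu+\sigma t$ from $q$ and $q'$ yields
\begin{equation}\label{eq:two}
A(B(q,q'))\le\frac{|I(q)|\,s(q')+|I(q')|\,s(q)}{|q-q'|},\qquad s(q)=\int|t-q|\,dF(t).
\end{equation}

\begin{theorem}\label{thm:upper}
There is a distribution $\pi$ on pairs $q\ne q'$, depending only on $F$, such that for all measurable $w\ge0$
\begin{equation}\label{eq:pi}
\int\frac{w(q)s(q')+w(q')s(q)}{|q-q'|}\,d\pi(q,q')\le\frac43\int w\,dF .
\end{equation}
Consequently, the following holds.
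\begin{itemize}
\item[(a)] If $I$ has pointwise level $1-p/2$ and $(q,q')\sim\pi$ is independent of $\bX$, then $B(q,q')$ has level $1-p$ and $E[A(B(q,q'))\mid\bX]\le\frac43A(I)$.
\item[(b)] There is a non-randomized equivariant band $B$ of level $1-p$ with $A(B)\le\frac43A(I^{p/2})$ almost surely.
\end{itemize}
\end{theorem}

The number $4/3$ is also the largest projection constant of a real normed plane, as conjectured in \cite{Gru} and proved in \cite{CL}; see also \cite{DL}. Averaging over circumscribed parallelograms goes back to \cite{Gru} as well. A projection may involve many linear functionals, however, whereas only two intervals may be used here. We therefore prove \eqref{eq:pi} directly.

\subsection{Families with a Prescribed Fiducial Distribution}\label{ss:univ}

To obtain lower bounds, we have to know which shapes $\Pi_{\bX}$ can take for typical samples. In spite of the product form of the likelihood, there is no restriction once $m\ge3$. Let $W_1(F,H)=\int|F(x)-H(x)|\,dx$ denote the Wasserstein distance.

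\begin{theorem}\label{thm:univ}
Let $m\ge3$, and fix a censoring scheme. Let $H$ be a cdf with finite mean, $\nu$ a distribution on $\R^2$, and $\gamma>0$. Then there is a finite normal mixture $F$ with $W_1(F,H)<\gamma$ for which the following invariant event has probability at least $1-\gamma$: for some $z\in\R^2$ and $r>0$, the image of $\Pi_{\bX}$ under $\vt\mapsto(\vt-z)/r$ has Prokhorov distance less than $\gamma$ from $\nu$.
\end{theorem}

One might hope that conditional intervals of a sufficiently high level are simultaneously valid in every family. This fails even close to the exponential distribution.

\begin{corollary}\label{cor:bonf}
Let $m\ge3$, fix a censoring scheme, and let $\alpha,\gamma\in(0,1)$. Let $q_1,\dots,q_N$ be distinct numbers with $N>2/\alpha$. Then there is a finite normal mixture $F$, uniformly within $\gamma$ of the standard exponential cdf, such that
\[
P_\vt\big(\mu+\sigma q_l\in I^\alpha(q_l)\text{ for }l=1,\dots,N\big)<\gamma\qquad\text{for all }\vt\in\Theta.
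\]
\end{corollary}

\subsection{Lower Bounds for All Bands}\label{ss:lower}

For a fixed censoring scheme, define the \emph{price of simultaneity} $\kappa(\alpha,p)$ as the infimum of all $c$ with the following property: for every $F$, some band $B$ of level $1-p$ satisfies
\begin{equation}\label{eq:price}
A(B)\le c\,A(I^\alpha)\qquad P_\vt\text{-almost surely for all }\vt .
\end{equation}
If there is no such $c$, we set $\kappa(\alpha,p)=\infty$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Let $m\ge3$, fix a censoring scheme, and let $0<p\le2/9$ and $0<\alpha<1$.
\begin{itemize}
\item[(a)] If $p<2\alpha$, then $\kappa(\alpha,p)=\infty$.
\item[(b)] If $2\alpha\le p<5\alpha/2$, then $\kappa(\alpha,p)=4/3$.
\item[(c)] If $p\ge2\alpha$, then $\kappa(\alpha,p)\le1+48(\alpha/p)^2$. If in addition $p^2\le\alpha/10$, then $\kappa(\alpha,p)\ge1+\frac13(\alpha/p)^2$.
\end{itemize}
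Part (a), and part (b) for $p=2\alpha$, remain true if \eqref{eq:price} is weakened to $\sup_\vt E_\vt[A(B)/A(I^\alpha)]\le c$.
\end{theorem}

Thus, dividing the error probability by $k$ is of no general use for $k<2$. For $k=2$, it leaves a worst-case excess area of exactly one third. For larger $k$ and $p\le1/(10k)$, the worst-case excess is of exact order $k^{-2}$.

The constant $4/3$ is not tied to the conditional intervals. It also governs the comparison of the best bands with the best pointwise intervals. Let
\[
\mathcal A_{\rm band}(p)=\inf_B\sup_\vt\frac{E_\vt A(B)}{\sigma},\qquad
\mathcal A_{\rm point}(\alpha)=\inf_I\sup_\vt\frac{E_\vt A(I)}{\sigma},
\]
where $B$ ranges over all bands of level $1-p$, and $I$ over all systems of pointwise level $1-\alpha$, with randomization allowed in both cases.

\begin{theorem}\label{thm:minimax}
For every $F$, every censoring scheme, and every $p\in(0,1)$,
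\[
\mathcal A_{\rm point}(p)\ \le\ \mathcal A_{\rm band}(p)\ \le\ \tfrac43\,\mathcal A_{\rm point}(p/2).
\]
For every scheme with $m\ge3$, every $p\le12^{-m}$, and every $c<4/3$, there is a finite normal mixture $F$ with $\mathcal A_{\rm band}(p)>c\,\mathcal A_{\rm point}(p/2)$.
\end{theorem}

\section{Data Example}\label{s:data}

We illustrate Section~\ref{ss:two} with the insulating fluid data of \cite{VB}. As in \cite{BM}, we use the exponential model and $1-p=90.25\%$. Here $m=8$, $n=19$, and the maximum likelihood estimates are $\hat\mu=0.19$ and $\hat\sigma=8.635$. The pivots $V=n(\hat\mu-\mu)/\sigma\sim\Gamma(1,1)$ and $W=m\hat\sigma/\sigma\sim\Gamma(7,1)$ are independent, and
\[
\frac{\mu+\sigma q-\hat\mu}{m\hat\sigma}=\frac{q-V/n}{W}.
\]
For $q=0$, the formula $P(V/W>x)=(1+x)^{-7}$ gives the interval $I(0)\approx[-1.77,\,0.19]$ with error probability $p/2=0.04875$. For $q=2$, the pivot lies outside $[0.12,\,0.61]$ with probability about $0.048$, which gives $I(2)\approx[8.48,\,42.33]$.

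Since $s(0)=1$ and $s(2)=1+2e^{-2}$, the bound \eqref{eq:two} for $A(B(0,2))$ is about $18.17$. The six bands in \cite{BM} have the reported areas $20.59$, $27.53$, $18.87$, $\infty$, $18.70$, and $17.90$. In this example, two intervals and Bonferroni's inequality thus improve on five of them and come within $2\%$ of the sixth.

\section{Generalizations and Extensions}\label{s:ext}

\subsection{Other Sampling Models and Weights}

The proof of \eqref{eq:pi} uses only that $F$ is non-degenerate with finite mean, and Theorem~\ref{thm:upper}(a) does not use the sampling model. That part therefore also applies to the sequential order statistics considered in \cite{BM}. Likewise, it applies to bands for a straight regression line, with the width averaged over any non-degenerate covariate distribution with finite mean.

\subsection{Two Observed Failures}

The assumption $m\ge3$ cannot be dropped from Theorem~\ref{thm:univ} or Corollary~\ref{cor:bonf}. Let $m=2$ and $\vt=(0,1)$. By equivariance, each limit of $I^\alpha(q)$ has the form $X_1+t(X_2-X_1)$ with a constant $t$. If any of the intervals fails, then $\bX$ thus lies in an open half-plane of probability $\alpha/2$. This half-plane contains one of the four quadrants with corner $\bX$.

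Let $D$ be the smallest of the probabilities of these quadrants. Transforming both coordinates by $F$ shows that $D>0$ almost surely and that the distribution of $D$ is free of $F$. Hence, the probability of any failure is at most $P(D\le\alpha/2)$, which tends to $0$ as $\alpha\to0$, uniformly in $F$.

\section{Conclusion}\label{s:concl}

For location-scale families with a density and a finite mean, conditional intervals can be turned into a band by doubling the error probability and multiplying the area by at most $4/3$. With at least three failures and band levels of at least $7/9$, both constants are best possible under every progressive type-II censoring scheme.

The extremal families are normal mixtures with many narrow components, and better constants may hold for a particular family or under shape constraints. The exact value of $\kappa(\alpha,p)$ for $p\ge5\alpha/2$ remains open, as does the best constant in Theorem~\ref{thm:minimax} for $p>12^{-m}$.

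\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}\label{ap:upper}

For a planar convex body $K$, let $|K|$ be its area and $h_K$ its support function. The mixed area is defined by $|K+Z|=|K|+2V(K,Z)+|Z|$. It is monotone and Minkowski linear in each argument \cite[Section 5.1]{Sch}. For $K=-K$, we have $V(K,[-x,x])=2h_K(x^\perp)$, where $x^\perp$ is $x$ rotated by a right angle.

\begin{lemma}\label{la:mixed}
For origin-symmetric planar convex bodies $K$ and $Z$, there are linearly independent $e,e'$ with
\[
h_K(e)h_Z(e')+h_K(e')h_Z(e)\le\tfrac23\,V(K,Z)\,|\det(e,e')| .
\]
\end{lemma}

We combine two classical facts, whose short proofs are included. The first comes from Go\l\k{a}b's hexagon argument; cf.\ \cite{AT}. The second is the inequality of Frobenius, a Bonnesen-type inequality of the kind used in \cite{BLYZ}.

\begin{proof}
By homogeneity, assume $|K|=|Z|=a$. Put $V=V(K,Z)$ and $M=K+Z$, and let $c$ be the minimum of $h_M(e)h_M(e')/|\det(e,e')|$.

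By continuity, there are $x_1,x_2,x_3\in\partial M$ with sum zero. If $e_i$ is an outer normal at $x_i$, then $|\det(e_i,x_i^\perp)|=h_M(e_i)$, and so $h_M(x_i^\perp)\ge c$. The hexagon $\sum_i[-x_i/2,x_i/2]$ has the vertices $\pm x_i$ and lies in $M$. Hence,
\[
2(a+V)=|M|\ge\sum_ih_M(x_i^\perp)\ge3c .
\]

Next, fix a unit vector $e$, and let $K'=K/h_K(e)$ and $Z'=Z/h_Z(e)$. The chord of $K'+Z'$ at height $2t$ in direction $e$ is at least as long as the chords of $K'$ and $Z'$ at height $t$ together. Thus $|K'+Z'|\ge2|K'|+2|Z'|$. This means $a(h_K^2+h_Z^2)\le2Vh_Kh_Z$, or equivalently
\[
h_K^2+h_Z^2\le\frac{V}{a+V}\,h_M^2 .
\]
For a pair $e,e'$ attaining $c$, the Cauchy--Schwarz inequality now gives
\[
h_K(e)h_Z(e')+h_Z(e)h_K(e')\le\frac{cV}{a+V}|\det(e,e')|\le\frac23V|\det(e,e')|.\qedhere
\]
\end{proof}

\begin{lemma}\label{la:finite}
Let $U$ be a random vector with finitely many values, which span $\R^2$. Then there are linearly independent values $u,u'$ with
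\[
E|\det(U,u)|+E|\det(U,u')|\le\tfrac43|\det(u,u')| .
\]
\end{lemma}

\begin{proof}
Let $P$ be the convex hull of the values and their negatives. Choose $\tilde U$ with values in the vertices of $P$ and $E[\tilde U\mid U]=U$. Let $K$ be the polar body of $P$, and let $Z$ be the sum of segments with $h_Z(v)=E|\det(\tilde U,v)|\ge E|\det(U,v)|$. Then $h_K=1$ at the vertices of $P$, and $V(K,Z)=2Eh_K(\tilde U)=2$.

Take $e,e'$ from Lemma~\ref{la:mixed}. Write $e=\lambda_1u_1+\lambda_2u_2$ with adjacent vertices $u_1,u_2$ of $P$ and $\lambda_i\ge0$, and similarly $e'=\lambda_1'u_1'+\lambda_2'u_2'$. Both $h_K$ and $h_Z$ are linear on the cone spanned by two adjacent vertices. Therefore,
\[
\sum_{i,j}\lambda_i\lambda_j'\big(h_Z(u_i)+h_Z(u_j')\big)\le\frac43|\det(e,e')|\le\frac43\sum_{i,j}\lambda_i\lambda_j'|\det(u_i,u_j')| .
\]
So some pair of vertices satisfies $0<h_Z(u)+h_Z(u')\le\frac43|\det(u,u')|$. Up to sign, these vertices are values of $U$.
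\end{proof}

We turn to \eqref{eq:pi}. The function $s$ is continuous, and $s(q)/(1+|q|)$ is bounded away from $0$ and $\infty$. Hence, $d\eta=s\,dF$ is a finite measure, and $c(q,q')=|q-q'|/(s(q)s(q'))$ is bounded, continuous, and symmetric. Kantorovich duality \cite[Theorem 1.3]{Vil} gives a measure $\Gamma$ with both marginals equal to $\eta$ such that
\[
\int c\,d\Gamma=\inf\Big\{2\int\omega\,d\eta:\ \omega\text{ bounded and continuous},\ \omega(q)+\omega(q')\ge c(q,q')\Big\}.
\]
Here the two potentials have been replaced by their average.

We claim that $\int c\,d\Gamma\ge3/2$. Every admissible $\omega$ is nonnegative, and by adding an arbitrarily small constant we may assume that it is positive. The function $w_0=\omega s$ satisfies $w_0(q)s(q')+w_0(q')s(q)\ge|q-q'|$.

Take finitely supported, non-degenerate $F_k$ with $W_1(F_k,F)\to0$, and define $s_k$ as in \eqref{eq:two}. Then $s_k/s\to1$ uniformly, and $b_k=\int w_0\,dF_k\to\int\omega\,d\eta$. Apply Lemma~\ref{la:finite} to $U=v_Q/w_0(Q)$, where $Q\sim w_0\,dF_k/b_k$. We obtain $q\ne q'$ with
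\[
\tfrac43b_k|q-q'|\ge w_0(q)s_k(q')+w_0(q')s_k(q)\ge|q-q'|\inf(s_k/s).
\]
Thus $\int\omega\,d\eta\ge3/4$, which proves the claim.

For $d\pi=c\,d\Gamma/\int c\,d\Gamma$, the left-hand side of \eqref{eq:pi} is now at most
\[
\frac23\int\Big(\frac{w(q)}{s(q)}+\frac{w(q')}{s(q')}\Big)d\Gamma=\frac43\int w\,dF .
\]
Part (a) follows from \eqref{eq:two} with $w(q)=|I(q)|$.

For (b), let $I=I^{p/2}$, and call a pair good for $\bx$ if $A(B(q,q'))\le\frac43A(I)$. This property is invariant, and the good pairs have positive $\pi$-measure. An infinite sequence of independent pairs from $\pi$ therefore almost surely contains a good one. By Fubini's theorem, one fixed sequence does so for almost every sample. Use the first good pair in that sequence. The resulting region $C$ is equivariant with $\Pi_{\bX}(C)\ge1-p$, so it has level $1-p$ by \eqref{eq:fid}.\qed

\subsection{Proof of Theorem \ref{thm:univ}}\label{ap:univ}

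By approximation, we may assume that $H$ and $\nu$ have finite supports. After a small perturbation, the support $\mathcal D$ of $\nu$ is a Sidon set: each nonzero vector has at most one representation as a difference of two points of $\mathcal D$. We choose parameters $d$, $\rho$, $M$, $\varepsilon$ in this order and work under $\vt=(0,1)$.

\medskip\noindent\emph{Step 1: a planar location model.}
Let $D_1,\dots,D_d$ be independent digits with $P(D_j=t)\propto\nu(\{t\})^{1/m}$ for $t\in\mathcal D$. Put $G=-\sum_{j=1}^d\rho^jD_j$, and let $\mathcal G$ be the support of $G$. Take $\rho>0$ so small that a sum $\sum_j\rho^jt_j$ with $t_j\in\mathcal D-\mathcal D$ determines all $t_j$.

For independent copies $G_1,\dots,G_m$ with digits $D_{ij}$, define a random distribution $\Lambda$ on $\R^2$ by
\[
\Lambda(\{h\})\ \propto\ \prod_{i=1}^mP(G=g)\big|_{g=G_i-h}.
\]
Call $j$ \emph{active} if $D_{1j}=\dots=D_{mj}$. The indices are active independently, each with probability
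\begin{equation}\label{eq:delta}
\delta=\Big(\sum_{t\in\mathcal D}\nu(\{t\})^{1/m}\Big)^{-m}\ge|\mathcal D|^{1-m}.
\end{equation}

Suppose that all $G_i-h$ lie in $\mathcal G$, with digits $D_{ij}'$. Then $h=\sum_j\rho^j(D_{ij}'-D_{ij})$ for every $i$, so $D_{ij}'-D_{ij}$ does not depend on $i$. If $j$ is inactive, the Sidon property forces this difference to vanish. If $j$ is active, the common new digit may be any $t\in\mathcal D$, and it contributes the weight $P(D_j=t)^m\propto\nu(\{t\})$. Hence, given the $G_i$, $\Lambda$ is the distribution of
\[
\sum_{j\text{ active}}\rho^j(T_j-D_{1j}),\qquad T_j\sim\nu\text{ independent}.
\]

Choose $d$ with $(1-\delta)^d<\gamma/3$. If $j$ is the first active index, then $\Lambda$, translated and divided by $\rho^j$, is the distribution of $T_j$ plus a term bounded by a constant times $\rho$. Take $\rho$ so small that this bound is below $\gamma/3$.

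\medskip\noindent\emph{Step 2: the baseline distribution.}
Split each atom of $H$ into $M$ equal parts, placed at distinct nearby points called \emph{labels}. Let $Y$ have the resulting distribution, within Wasserstein distance $\gamma/2$ of $H$. We require two properties.
\begin{itemize}
\item[(L1)] Different triples $y_1<y_2<y_3$ of labels have different ratios $(y_3-y_2)/(y_2-y_1)$.
\item[(L2)] If $y_1,y_2,y_3$ are distinct labels and $g_1,g_2,g_3\in\mathcal G-\mathcal G$ are not all equal, then the points $(y_i,\langle g_i,v_{y_i}\rangle)$ are not collinear.
\end{itemize}
Both hold outside the zero sets of finitely many nonzero polynomials in the labels. For (L2), the polynomial is the cyclic sum of $\langle g_1,v_{y_1}\rangle(y_2-y_3)$, whose coefficients are the coordinates of the differences $g_i-g_j$.

Let $\xi$ be standard normal, let $Y,G,\xi$ be independent, and let $F$ be the cdf of
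\[
Y+\varepsilon\langle G,v_Y\rangle+\tau\xi,\qquad\tau=\varepsilon^{3/2}.
\]
This is a finite normal mixture, and $W_1(F,H)<\gamma$ for small $\varepsilon$.

Give each of the $n$ components an independent copy of $(Y,G,\xi)$. Outside an event of probability at most $n^2/M+2nM^{-1/2}$, their labels are distinct and each of these labels $y$ satisfies $P(Y>y)\ge M^{-1/2}$. Choose $M$ so large that this probability and $(1+M^{-1/2})^n-1$ are below $\gamma/3$.

Run the censoring scheme with the labels in place of the lifetimes, breaking ties by index. The selection of the $m$ failures is independent of all copies of $(G,\xi)$, so the selected components have independent copies $(G_i,\xi_i)$. If the labels are distinct, then lifetimes and labels have the same order for all small $\varepsilon$. Using the same random withdrawals, we then have
\[
X_i=Y_i+\varepsilon\langle G_i,v_{Y_i}\rangle+\tau\xi_i,\qquad Y_1<\dots<Y_m .
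\]

\medskip\noindent\emph{Step 3: the fiducial distribution.}
Fix an outcome outside the exceptional event of Step 2, and let $\varepsilon\to0$. In the coordinates $a=-\mu/\sigma$ and $b=1/\sigma$, the density of $\Pi_{\bX}$ on $\{b>0\}$ is proportional to
\[
b^{m-2}\,\Psi(a,b)\prod_if(a+bX_i),\qquad\Psi(a,b)=\prod_i[1-F(a+bX_i)]^{R_i}\le1 .
\]
Expand the product of the mixtures. Its finitely many terms are indexed by labels $y_i$ and points $g_i\in\mathcal G$, $1\le i\le m$, and have the weights $\prod_iP(Y=y_i)P(G=g_i)$.

For such a term, put $z_i=y_i+\varepsilon\langle g_i,v_{y_i}\rangle$. Let $(\hat a,\hat b)$ be the least squares coefficients of $(z_i)$ on $(X_i)$, and let $\Delta$ be the norm of the residual. Up to a factor common to all terms, the Gaussian factor of this term equals $\exp\{-\Delta^2/(2\tau^2)\}$ times a normal density in $(a,b)$. That density has the bounded mean $(\hat a,\hat b)$ and covariance $O(\tau^2)$. There are four cases.
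\begin{itemize}
\item[1.] If $(y_i)$ is not an affine function of $(Y_i)$, then $\Delta$ stays away from $0$, and the mass of the term tends to $0$.
\item[2.] If $(y_i)$ is an affine function of $(Y_i)$ with slope at most $0$, then $\hat b$ tends to that slope. The mass tends to $0$ because of the factor $b^{m-2}\ind_{\{b>0\}}$ with $m\ge3$.
\end{itemize}
In the remaining cases the slope is positive, so that $y_i=Y_i$ for all $i$ by (L1).
\begin{itemize}
\item[3.] If the $g_i-G_i$ are not all equal, note that $(z_i-X_i)/\varepsilon\to\langle g_i-G_i,v_{Y_i}\rangle$. By (L2), $\Delta/\varepsilon$ has a positive limit. Thus $\Delta/\tau\to\infty$, and the mass tends to $0$.
\item[4.] If $g_i=G_i-h$ for all $i$, then $z_i=X_i-\varepsilon\langle h,v_{X_i}\rangle-\tau\xi_i+O(\varepsilon^2)$. Since $\varepsilon^2=o(\tau)$, the ratio $\Delta/\tau$ has a finite limit that does not depend on $h$. Moreover, $(\hat a,\hat b)=(0,1)-\varepsilon h+O(\tau)$. The term therefore concentrates at $\vt=(0,1)+\varepsilon h+o(\varepsilon)$.
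\end{itemize}

The weights in case 4 are proportional to $\Lambda(\{h\})$. As $\varepsilon\to0$ and $(a,b)\to(0,1)$, the factor $1-F(a+bX_i)$ is asymptotically between $P(Y>y)$ and $P(Y\ge y)$, evaluated at $y=Y_i$. These numbers are positive, and their ratio is at most $1+M^{-1/2}$. So the asymptotic bounds for $\Psi$ differ by a factor of at most $(1+M^{-1/2})^n$.

Consequently, the distributions of $(\vt-(0,1))/\varepsilon$ under $\Pi_{\bX}$ are tight as $\varepsilon\to0$, and each limit point is within total variation distance $\gamma/3$ of $\Lambda$. If there is an active index, Step 1 shows that the event of the theorem occurs for all small $\varepsilon$. By Fatou's lemma, its probability exceeds $1-\gamma$ for some $\varepsilon>0$.\qed

\medskip
The same expansion with an additional factor $b$ shows that, for the outcomes considered in Step 3,
\begin{equation}\label{eq:moment}
\int\sigma^{-1}\,d\Pi_{\bX}\to1\qquad(\varepsilon\to0).
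\end{equation}

\subsection{Proof of Corollary \ref{cor:bonf}}

Let $H$ be the standard exponential cdf, and let $\nu$ be uniform on the points $t_l=(-q_l^2/2,\,q_l)$. On this support, $\langle\cdot,v_{q_l}\rangle$ is maximal only at $t_l$, which has mass $1/N<\alpha/2$. Suppose that $\nu_k\to\nu$ weakly. Then the $(1-\alpha/2)$-quantile of $\langle\cdot,v_{q_l}\rangle$ under $\nu_k$ eventually cuts off a fixed neighbourhood of $t_l$. The set of points satisfying all $N$ interval constraints thus has $\nu_k$-measure tending to $0$.

Now apply Theorem~\ref{thm:univ} with tolerances tending to $0$, and use \eqref{eq:fid}. Since $H$ is continuous, convergence to $H$ in $W_1$ implies uniform convergence.\qed

\subsection{Proof of Theorem \ref{thm:main}}

The first lemma is a form of the Hunt--Stein argument; cf.\ \cite{Kie}.

\begin{lemma}\label{la:bayes}
Let $\varphi(\vt,\bx)$ be a bounded loss, and let $\psi$ be a bounded invariant statistic with $\int\varphi(t,\bx)\Pi_{\bx}(dt)\ge\psi(\bx)$ for all $\bx$. Then $\sup_\vt E_\vt\varphi(\vt,\bX)\ge E\psi(\bX)$.
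\end{lemma}

\begin{proof}
Let $\bX\sim P_{(0,1)}$, let $T\sim\Pi_{\bX}$ given $\bX$, and put $\bX'=T^{-1}\bX\sim P_{(0,1)}$. For each $\vt$,
\[
E\psi(\bX)\le E\varphi(\vt T,\vt\bX)=E\varphi(\vt T,\vt T\bX').
\]
Average over $\vt$ with respect to the normalized restriction of $\sigma^{-1}d\mu\,d\sigma$ to $\{|\mu|\le k^2,\ 1/k\le\sigma\le k\}$. For fixed $t$, the map $\vt\mapsto\vt t$ preserves $\sigma^{-1}d\mu\,d\sigma$. On this set, it moves $\mu$ by $O(k)$ and $\ln\sigma$ by $O(1)$. It therefore changes the averaging measure by $o(1)$ in total variation. By dominated convergence, the average of the right-hand side differs by $o(1)$ from that of $E\varphi(\vt,\vt\bX')=E_\vt\varphi(\vt,\bX)$.
\end{proof}

For randomized bands, the losses below are averaged over the randomization.

\begin{lemma}\label{la:transfer}
Let $m\ge3$, and let $H$ and $\nu$ have finite supports. For each atom $q$ of $H$, let $J_q$ be a compact interval such that $\langle\cdot,v_q\rangle$ lies below $J_q$, and above $J_q$, with $\nu$-probability less than $\alpha/2$ each. Suppose that $\ell=\int|J_q|\,dH(q)>0$. Let $c>0$, and let $S$ range over the subsets of the support of $\nu$.
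\begin{itemize}
\item[(i)] If $\nu(S^c)\le p$ implies $a_H(S)\ge c\ell$, then $\kappa(\alpha,p)\ge c$.
\item[(ii)] Suppose that $a_H(S)+\lambda\nu(S^c)\ge c\ell+\lambda p$ for some $\lambda>0$ and all $S$. Then, for each $c'<c$, there is an $F$ such that every band of level $1-p$ has $\sup_\vt E_\vt[A(B)/A(I^\alpha)]>c'$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:univ} with $\gamma=1/k$ to obtain cdfs $F_k$ and invariant events $\mathcal E_k$. Take arbitrary $\bx_k\in\mathcal E_k$, with scales $r_k$ and normalized fiducial distributions $\nu_k\to\nu$.

Couple $Q_k\sim F_k$ and $Q\sim H$ so that $Q_k\to Q$ almost surely and in $L^1$. By tightness, $|I^\alpha(Q_k)|/r_k$ is at most a constant times $1+|Q_k|$. By the assumption on $J_q$, its upper limit is at most $|J_Q|$. Hence,
\begin{equation}\label{eq:limI}
\limsup_kA(I^\alpha(\bx_k))/r_k\le\ell .
\end{equation}

Let $B_k$ be any realization of a band, and let $S_k$ be the normalized set of parameters that it covers. Every subsequence has a further subsequence along which the distance from each atom of $\nu$ to $S_k$ converges in $[0,\infty]$. Let $S$ consist of the atoms with limit $0$. By \eqref{eq:area} and the portmanteau theorem, along this subsequence,
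\begin{equation}\label{eq:limB}
\liminf_kA(B_k)/r_k\ge a_H(S),\qquad\liminf_k\nu_k(S_k^c)\ge\nu(S^c).
\end{equation}
Since $\bx_k$ and $B_k$ were arbitrary, the bounds derived from \eqref{eq:limI} and \eqref{eq:limB} hold uniformly on $\mathcal E_k$ and over all bands.

(i) There is a $p'>p$ such that $a_H(S)<c\ell$ implies $\nu(S^c)\ge p'$. For $0<c'<c$, let $\varphi$ be the indicator of the event that $B$ does not cover $\vt$ or that $A(B)>c'A(I^\alpha)$. Its fiducial mean on $\mathcal E_k$ is at least $p'-o(1)$. By Lemma~\ref{la:bayes}, for large $k$ no band of level $1-p$ satisfies \eqref{eq:price} with $c'$.

(ii) Use
\[
\varphi=\min\{\ell A(B)/A(I^\alpha),\lambda\}+\lambda\ind_{\{B\text{ does not cover }\vt\}}.
\]
The hypothesis for $S=\emptyset$ gives $\lambda\ge c\ell+\lambda p$, so the truncation does no harm. The fiducial mean on $\mathcal E_k$ is thus at least $c\ell+\lambda p-o(1)$. On the other hand, $E_\vt\varphi\le\ell E_\vt[A(B)/A(I^\alpha)]+\lambda p$. Lemma~\ref{la:bayes} completes the proof.
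\end{proof}

For $N\ge2$, put $\phi_i=(i-\frac{N+1}2)\pi/N$, $1\le i\le N$. Let $H$ have mass proportional to $\cos\phi_i$ at $\tan\phi_i$. After a dilation of the coordinates,
\[
a_H(S)=\sum_e\max_{t\in S}\langle e,t\rangle\qquad(S\ne\emptyset),
\]
where $e$ runs through the $2N$ equally spaced unit vectors $\pm(\cos\phi_i,\sin\phi_i)$. In these coordinates, $\ell$ is the sum of the widths of the $N$ strips defined by the $J_q$.

\medskip\noindent\emph{Part (a).}
Take $N=2$ and $p/4<\beta<\min\{\alpha/2,1/8\}$. Let $\nu$ have mass $\beta$ at each of the four points $e$ and the remaining mass at the origin. Then $\ell>0$ may be taken arbitrarily small.

If $S$ contains the origin, then $a_H(S)+\nu(S^c)/\beta=4$. Otherwise, $\nu(S^c)/\beta\ge(1-4\beta)/\beta\ge4$. Lemma~\ref{la:transfer}(ii) applies with $\lambda=1/\beta$ and $c=(4-p/\beta)/\ell$, which is arbitrarily large.

\medskip\noindent\emph{Star distributions.}
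For $N\ge3$, consider the regular polygon given by the constraints $\langle e,t\rangle\le1$. Each \emph{tip} $e/\cos(\pi/N)$ violates only its own constraint. Let $\nu_{N,\beta}$ have mass $\beta$ at each of the $2N$ tips, with the remaining mass spread equally over the $2N$ vertices of the polygon. For $\beta<\alpha/2$, Lemma~\ref{la:transfer} applies with $\ell=2N$.

\medskip\noindent\emph{Part (b).}
The upper bound is Theorem~\ref{thm:upper}(b). For $\nu=\nu_{3,\beta}$ and $\beta\le1/18$, we claim that
\begin{equation}\label{eq:hex}
a_H(S)+\nu(S^c)/\beta\ge12\qquad\text{for all }S.
\end{equation}
This is clear if $S$ is empty or a single tip. Otherwise, let $S$ contain $i$ tips and miss $j$ vertices. Let $j_e$ be the number of missing endpoints of the side with normal $e$. The only atom with $\langle e,t\rangle<-1$ is the tip $-2e$, and so
\[
\max_{t\in S}\langle e,t\rangle\ge1+\ind_{\{2e\in S\}}-j_e .
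\]
Summation gives $a_H(S)\ge6+i-2j$. Each vertex has mass at least $2\beta$, so $\nu(S^c)/\beta\ge6-i+2j$. This proves \eqref{eq:hex}.

Choose $p/5<\beta<\alpha/2$, and note that $\alpha/2\le1/18$. If $\nu(S^c)\le p$, then $a_H(S)>7$ by \eqref{eq:hex}. Since $a_H(S)$ is an integer, it is at least $8$. Lemma~\ref{la:transfer}(i) gives $\kappa(\alpha,p)\ge8/6$. For $p=2\alpha$, Lemma~\ref{la:transfer}(ii) applies with $c=(12-2\alpha/\beta)/6$, which tends to $4/3$ as $\beta\uparrow\alpha/2$.

\medskip\noindent\emph{Part (c), lower bound.}
The assumptions imply $p\le1/20$. Take $N=\lfloor2p/\alpha\rfloor+1\le5p/(2\alpha)$ and $p/N<\beta<\alpha/2$. Under $\nu=\nu_{N,\beta}$, each vertex has mass
\[
\frac{1-2N\beta}{2N}\ge\Big(1-\frac{5p}2\Big)\frac{\alpha}{5p}>p .
\]
A set $S$ with $\nu(S^c)\le p$ therefore contains all vertices and at least $N$ tips. Hence,
\[
\frac{a_H(S)}{2N}\ge1+\frac12\Big(\frac1{\cos(\pi/N)}-1\Big)\ge1+\frac{\pi^2}{4N^2}\ge1+\frac13\Big(\frac\alpha p\Big)^2,
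\]
and Lemma~\ref{la:transfer}(i) applies.

\medskip\noindent\emph{Part (c), upper bound.}
Let $j=\lfloor p/(2\alpha)\rfloor$. If $j\le5$, the bound exceeds $4/3$, and Theorem~\ref{thm:upper}(b) suffices. For $j\ge6$, we use the classical approximation of a convex curve by polygons; cf.\ \cite{Dud}.

Fix $\bx$, and put $w(q)=|I^\alpha(q)|$. Let $\mathcal U$ be the compact support of the distribution of $\pm v_Q/w(Q)$, where $Q\sim F$ and the sign is random. Let $K$ be the convex hull of $\mathcal U$. By John's theorem, we may choose linear coordinates in which $K$ lies between the centred discs of radii $1$ and $\sqrt2$.

Divide $\partial K$ symmetrically into $2j$ arcs whose lengths $l$ and turning angles $t$ satisfy $l/\sqrt2+t\le2\pi/j$. The angle at a corner may be shared between arcs. Each arc is within distance $lt/2\le\pi^2/(\sqrt2j^2)<7/j^2$ of its chord. Each division point is a convex combination of two points of $\mathcal U$. Since the last inequality is strict, the tuples $(q_1,\dots,q_{2j})$ with
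\[
\operatorname{conv}\{\pm v_{q_i}/w(q_i)\}\supseteq(1-7/j^2)K
\]
have positive $F^{\otimes2j}$-measure.

For such a tuple, let $C=\{\vt\in\Theta:\langle\vt,v_{q_i}\rangle\in I^\alpha(q_i)\text{ for all }i\}$. Then $\Pi_{\bx}(C)\ge1-2j\alpha\ge1-p$. For $F$-almost all $q$, we have $|\langle\vt-\vt',v_q\rangle|\le w(q)/(1-7/j^2)$ whenever $\vt,\vt'\in C$. Thus,
\[
\frac{a_F(C)}{A(I^\alpha)}\le1+\frac7{j^2-7}\le1+\frac{12}{(j+1)^2}\le1+48\Big(\frac\alpha p\Big)^2 .
\]
A tuple satisfying this bound is selected invariantly as at the end of Section~\ref{ap:upper}.\qed

\subsection{Proof of Theorem \ref{thm:minimax}}

Given a band $B$, let $I(q)$ be the closed convex hull of the values $\mu+\sigma q$ over the covered parameters. Then $A(I)\le A(B)$ by \eqref{eq:area}, which gives the first inequality. The second follows from Theorem~\ref{thm:upper}(a).

For sharpness, take $H$ and $\nu=\nu_{3,\beta}$ as above, and let $\delta=\delta(\beta)\ge12^{1-m}$ be given by \eqref{eq:delta}. The function $4\beta\delta(\beta)$ is continuous, tends to $0$ as $\beta\to0$, and exceeds $12^{-m}$ at $\beta=1/18$. We may therefore choose $\beta\le1/18$ such that $p/(4\beta\delta)$ is larger than, and arbitrarily close to, $1$.

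Carry out the construction of Section~\ref{ap:univ} with a single digit, $d=1$. The scale $r=\varepsilon\rho$ is then non-random, and $\Lambda$ is a point mass if the digit is inactive. Put $\tilde\sigma=1/\int\sigma^{-1}d\Pi_{\bX}$. By Step 3 and \eqref{eq:moment}, there are cdfs $F_k\to H$ in $W_1$, constants $r_k>0$ and $\gamma_k\to0$, and disjoint invariant events $\mathcal E_k,\mathcal E_k'$ with the following properties.
\begin{itemize}
\item Their probabilities tend to $\delta$ and $1-\delta$, respectively.
\item On both events, $\Pi_{\bX}(|\sigma/\tilde\sigma-1|>\gamma_k)\le\gamma_k$.
\item For some $z$, the fiducial distribution of $(\vt-z)/(r_k\tilde\sigma)$ is within Prokhorov distance $\gamma_k$ of $\nu$ on $\mathcal E_k$, and of the point mass at $0$ on $\mathcal E_k'$.
\end{itemize}

Apply Lemma~\ref{la:bayes} to
\[
\varphi=\min\Big\{\frac{A(B)}{r_k\sigma},\frac1\beta\Big\}+\frac1\beta\ind_{\{B\text{ does not cover }\vt\}} .
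\]
By \eqref{eq:limB} and \eqref{eq:hex}, its fiducial mean on $\mathcal E_k$ is at least $12-o(1)$. Hence,
\[
\mathcal A_{\rm band}(p)\ge r_k\big(12\delta-p/\beta-o(1)\big).
\]

Since $2\beta\delta<p/2$, there are $\alpha\in(2\beta,1)$ and $\alpha'>0$ with $\alpha\delta+\alpha'<p/2$. Let $I=I^\alpha$ on $\mathcal E_k$, let $I=I^{\alpha'}$ on $\mathcal E_k'$, and let $I(q)=\{X_1\}$ otherwise. By \eqref{eq:fid}, $I$ has pointwise level $1-p/2$ for large $k$, and $E_\vt A(I)/\sigma=E[A(I)/\tilde\sigma]$. The argument for \eqref{eq:limI} bounds $A(I)/(r_k\tilde\sigma)$ uniformly by $6+o(1)$ on $\mathcal E_k$ and by $o(1)$ on $\mathcal E_k'$. Thus,
\[
\mathcal A_{\rm point}(p/2)\le r_k\big(6\delta+o(1)\big).
\]
The ratio of the two bounds tends to $2-p/(6\beta\delta)$, which is arbitrarily close to $4/3$.\qed

\end{document}
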